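# A short proof of the error bound for least squares estimates based on maxima of minima of linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagirov, Clausen and Kohler (2009) bounded the expected $L_2$ error of a truncated least squares estimate over maxima of minima of linear functions. A short, self-contained proof of their theorem is given. It consists of one symmetrization and a count of the cells cut out by finitely many hyperplanes. The response is never truncated, and no deviation inequality, contraction principle or covering number theorem is invoked. Two assumptions of the original theorem turn out to be unnecessary. The rates for smooth regression functions and for single index models follow from an explicit approximation.

*Key words and phrases:* Least squares, nonparametric regression, oracle inequality, rate of convergence, symmetrization.

*MSC subject classifications:* Primary 62G08; secondary 62G05

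## 1 Introduction

**1.1 Scope of this paper.** Maxima of minima of linear functions are continuous piecewise linear functions with free knots. Bagirov, Clausen and Kohler (2009) showed that fitting such a function with $N$ linear pieces to $n$ observations costs an estimation error of order at most $N\log(n)^3/n$. This holds although neither the coefficients nor the responses are bounded. Our aim is to prove their result from first principles.

**1.2 Regression estimation.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ of $m$ is computed from the first $n$ pairs, denoted by $\mathcal D_n$, and is judged by its $L_2$ error $\int|m_n-m|^2d\mu$. Throughout, $n\ge2$.

**1.3 Definition of the estimate.** Given $K_n,L_{1,n},\dots,L_{K_n,n}\in\mathbb N$, let $\mathcal F_n$ consist of all functions

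$$f(x)=\max_{k=1,\dots,K_n}\ \min_{l=1,\dots,L_{k,n}}(a_{k,l}\cdot x+b_{k,l}),\qquad a_{k,l}\in\mathbb R^d,\ b_{k,l}\in\mathbb R,$$

and put $N=\sum_{k=1}^{K_n}L_{k,n}$. Let $\tilde m_n$ be any minimizer of $\sum_{i=1}^n|f(X_i)-Y_i|^2$ over $\mathcal F_n$. As in the original paper, its existence is assumed, and it is understood to be chosen measurably. The estimate is

$$m_n=T_{\beta_n}\tilde m_n,\qquad\text{where } T_\beta z=\max\{-\beta,\min\{z,\beta\}\}.$$

**1.4 Main results.** We prove Theorem 1 of Bagirov, Clausen and Kohler (2009) with the same logarithmic factor and the same factor 2 in front of the approximation term. Their assumptions that $m$ is bounded and that $K_n\max_kL_{k,n}\le n^2$ are not needed. We also derive both of their corollaries.

Two observations make the proof short. First, rounding to a grid commutes with maxima and minima, so it suffices to count the rounded values of a single linear function. Second, the loss can be symmetrized in one piece, with the responses left as they are. After that the data are fixed, and their largest value takes the place of an a priori bound on $Y$.

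**1.5 Discussion of related results.** The original proof introduces truncated responses and their regression function, splits the error into four terms, and splits two of these again. It handles the main term by the deviation inequality of Lee, Bartlett and Williamson (1996) and by covering number bounds from Vapnik–Chervonenkis theory (Theorems 11.4, 9.4 and 9.5 in Györfi et al. (2002)). None of this is needed below.

The closest earlier work, and the simplest alternative route known to us, is the offset Rademacher method of Liang, Rakhlin and Sridharan (2015), developed further by Duan et al. (2023). From the former paper we take the idea of keeping a negative quadratic term through the symmetrization. Our inequality (7) is the argument of their lemma on finite classes, which already allows a data-dependent constant. Their risk bound in expectation, however, assumes bounded noise, treats two processes separately and uses two contraction arguments. Their bound for unbounded data assumes a lower isometry condition. To obtain Theorem 1 from the bound in expectation, one still has to truncate the responses and bound covering numbers. Our proof removes the splitting, the contractions and the truncation of the responses, and replaces the covering number bound by a direct count.

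Another short oracle inequality is Lemma 4 in Schmidt-Hieber (2020). It is stated for Gaussian noise and for covering numbers in the supremum norm, which are infinite for the truncated class considered here.

The remaining tools are classical. Exchanging observations with a second sample goes back to Vapnik and Chervonenkis (1971). The recursion for counting cells is Schläfli's (cf. Cover (1965)), and counting quantized functions is standard (cf. Anthony and Bartlett (1999)). Bagirov, Clausen and Kohler (2009) note that $T_\beta$ commutes with maxima and minima, and we apply their observation to rounding. Our Lemma 2 combines the steep linear functions of their Lemma 3 with the maximum norm construction that Balázs (2026) uses for Lipschitz functions. The contribution of this paper is the way these ingredients are assembled.

**1.6 Notations.** We write $z_+=\max\{z,0\}$, $|V|$ for the cardinality of a set $V$, and $\log$ for the natural logarithm. The Euclidean norm and the maximum norm of $x=(x^{(1)},\dots,x^{(d)})$ are $\|x\|$ and $\|x\|_\infty$. Linear functions may have a constant term.

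**1.7 Outline of the paper.** Section 2 states the results. Section 3 shows by an example that the logarithmic factor is sharp. Section 4 contains the proofs.

## 2 Analysis of the rate of convergence

**Theorem 1.** *Let $\beta_n=c_1\log(n)$ with $c_1>0$, and suppose that $M=\mathbf E\,e^{c_2Y^2}$ is finite for some $c_2>0$. Put*

$$\Delta_n=\mathbf E\inf_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n\Big(|f(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\Big).$$

*There is a constant $c_3$, depending only on $d,c_1,c_2$ and $M$, such that*

$$\mathbf E\int|m_n-m|^2d\mu\le\frac{c_3\log(n)^3\sum_{k=1}^{K_n}L_{k,n}}n+2\Delta_n.\tag{1}$$

*The same bound holds with $\Delta_n$ replaced by $\inf_{f\in\mathcal F_n}\int|f-m|^2d\mu$.*

Rates of convergence follow once $m$ is smooth.

**Definition 1.** *Let $C>0$ and $p=k+\gamma$, with an integer $k\ge0$ and $0<\gamma\le1$. A function $g$ is $(p,C)$-smooth if each partial derivative $\partial g$ of order $k$ exists and satisfies $|\partial g(x)-\partial g(z)|\le C\|x-z\|^\gamma$ on the domain of $g$.*

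In both corollaries we assume the conditions of Theorem 1, that $X\in[a,b]^d$ almost surely, and that $0<p\le2$ and $C>1$. The constants do not depend on $n$ or $C$.

**Corollary 1.** *If $m$ is $(p,C)$-smooth on $[a,b]^d$, then the choice*

$$K_n=\left\lceil C^{\frac{2d}{2p+d}}\Big(\frac n{\log(n)^3}\Big)^{\frac d{2p+d}}\right\rceil,\qquad L_{k,n}=2d+1$$

*gives*

$$\mathbf E\int|m_n-m|^2d\mu\le const\cdot C^{\frac{2d}{2p+d}}\Big(\frac{\log(n)^3}n\Big)^{\frac{2p}{2p+d}}.$$

**Corollary 2.** *If $m(x)=\overline m(\alpha\cdot x)$ with $\alpha\in\mathbb R^d$ and a $(p,C)$-smooth $\overline m:\mathbb R\to\mathbb R$, then the choice*

$$K_n=\left\lceil C^{\frac{2}{2p+1}}\Big(\frac n{\log(n)^3}\Big)^{\frac 1{2p+1}}\right\rceil,\qquad L_{k,n}=3$$

*gives*

$$\mathbf E\int|m_n-m|^2d\mu\le const\cdot C^{\frac{2}{2p+1}}\Big(\frac{\log(n)^3}n\Big)^{\frac{2p}{2p+1}}.$$

**Remark 1.** The proof yields an explicit bound for every truncation level $\beta>0$, assuming only $\mathbf EY^2<\infty$. With $\tau=\mathbf E(Y^2-\beta^2)_+$,

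$$\mathbf E\int|m_n-m|^2d\mu\le2\Delta_n+2\tau+\frac{144\,(d+1)N\log(4n^2+1)}n\,(\beta^2+4n\tau).\tag{2}$$

## 3 Application to noise-free data

The power of the logarithm in (1) cannot be lowered as long as an arbitrary minimizer is allowed. Let $X$ be uniform on $[0,1]$, $Y=0$, $K_n=2$, $L_{1,n}=1$ and $L_{2,n}=2$. Then $m=0$ and $\Delta_n=0$.

Let $(s,t)$ be the longest of the $n+1$ intervals into which $X_1,\dots,X_n$ divide $[0,1]$. The function

$$\tilde m_n(x)=\max\Big\{0,\ \min\Big\{4\beta_n\frac{x-s}{t-s},\ 4\beta_n\frac{t-x}{t-s}\Big\}\Big\}$$

vanishes at every $X_i$, so it is a least squares estimate. It is at least $\beta_n$ on the middle half of $(s,t)$. The classical formula $\mathbf E(t-s)=\frac1{n+1}\sum_{j=1}^{n+1}\frac1j$ (cf. David and Nagaraja (2003)) therefore gives

$$\mathbf E\int|m_n-m|^2d\mu\ge\frac{\beta_n^2\log(n)}{2(n+1)}\ge\frac{c_1^2\log(n)^3}{3n}.$$

This example is not used in the proofs.

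## 4 Proofs

Fix $\beta>0$, and let $Q(z)$ be $T_\beta z$ rounded down to an integer multiple of $\beta/n$. Then $Q$ is nondecreasing, takes values in $[-\beta,\beta]$, and differs from $T_\beta$ by at most $\beta/n$.

**Lemma 1.** *For any $x_1,\dots,x_{2n}\in\mathbb R^d$, the set*

$$V=\big\{\big(Q(f(x_1)),\dots,Q(f(x_{2n}))\big):f\in\mathcal F_n\big\}$$

*has at most $(4n^2+1)^{(d+1)N}$ elements.*

**Proof.** Given linear functions $\varphi_1,\dots,\varphi_s$ on $\mathbb R^D$, partition $\mathbb R^D$ into cells according to which of the inequalities $\varphi_i\ge0$ hold. We claim that there are at most $(s+1)^D$ cells. This is clear if $s=0$ or $D=0$. Otherwise, by induction, the first $s-1$ functions produce at most $s^D$ cells. These are convex, so $\varphi_s$ can split one only if $\{\varphi_s=0\}$ is a hyperplane meeting it. By induction within that hyperplane, at most $s^{D-1}$ cells meet it. The claim follows from $s^D+s^{D-1}\le(s+1)^D$.

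For $(a,b)\in\mathbb R^{d+1}$, the vector $(Q(a\cdot x_j+b))_{j\le2n}$ is determined by which of the $4n^2$ inequalities

$$a\cdot x_j+b\ge r\beta/n\qquad(j=1,\dots,2n;\ \ r=-n+1,\dots,n)$$

hold. Hence it takes at most $(4n^2+1)^{d+1}$ values. Since $Q$ is nondecreasing,

$$Q(f(x_j))=\max_k\min_lQ(a_{k,l}\cdot x_j+b_{k,l}),$$

so each element of $V$ is determined by $N$ such vectors. $\square$

**Proof of Theorem 1.** We prove (2) for $m_n=T_\beta\tilde m_n$ and then set $\beta=\beta_n$. All suprema below are measurable, because by continuity they may be restricted to rational coefficients.

*Step 1: a second sample.* For all real $y$ and $z$,

$$|T_\beta z-y|^2\le|z-y|^2+(y^2-\beta^2)_+.\tag{3}$$

This is clear if $T_\beta z$ lies between $z$ and $y$. Otherwise $y$ and $z$ are both above $\beta$ or both below $-\beta$, and the left side equals $(|y|-\beta)^2\le y^2-\beta^2$.

Consider the first $2n$ observations. For $v\in\mathbb R^{2n}$ write $e_j=v_j-m(X_j)$ and $\xi_j=Y_j-m(X_j)$, and define

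$$S(v)=\sum_{i=1}^n\big(e_{n+i}^2-4e_{n+i}\xi_{n+i}\big)-2\sum_{i=1}^n\big(e_i^2-2e_i\xi_i\big).$$

Take $v_j=m_n(X_j)$. The first sum then has expectation $n\,\mathbf E\int|m_n-m|^2d\mu$, because $\mathbf E\{\xi_{n+i}|\mathcal D_n,X_{n+i}\}=0$. The terms of the second sum are $|m_n(X_i)-Y_i|^2-|m(X_i)-Y_i|^2$. By (3) and the definition of $\tilde m_n$, that sum has expectation at most $n(\Delta_n+\tau)$. Hence, with $W=\{(T_\beta f(X_j))_{j\le2n}:f\in\mathcal F_n\}$,

$$\mathbf E\int|m_n-m|^2d\mu\le2\Delta_n+2\tau+\frac1n\,\mathbf E\sup_{v\in W}S(v).\tag{4}$$

*Step 2: symmetrization.* Put $u_j=\frac32e_j^2-4e_j\xi_j$, and for $\sigma\in\{-1,1\}^n$ let

$$S_\sigma(v)=\sum_{i=1}^n\sigma_i(u_{n+i}-u_i)-\frac12\sum_{j=1}^{2n}e_j^2.$$

Then $S=S_{(1,\dots,1)}$. Exchange observations $i$ and $n+i$ for every $i$ with $\sigma_i=-1$. This preserves the law of the sample and turns $\sup_WS$ into $\sup_WS_\sigma$. Writing $\mathbf E_\sigma$ for the average over all $\sigma$, we get

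$$\mathbf E\sup_{v\in W}S(v)=\mathbf E\,\mathbf E_\sigma\sup_{v\in W}S_\sigma(v).\tag{5}$$

*Step 3: a bound for fixed data.* Fix the $2n$ observations, and let $B$ be the largest of the numbers $\beta$, $|Y_j|$ and $|m(X_j)|$, $j\le2n$. The derivative $\partial S_\sigma/\partial v_j$ is either $2v_j+2m(X_j)-4Y_j$ or $4(Y_j-v_j)$, so its absolute value is at most $8B$ on $[-\beta,\beta]^{2n}$. Rounding moves each of the $2n$ coordinates by at most $\beta/n$. Thus, with $V$ from Lemma 1 for the points $X_1,\dots,X_{2n}$,

$$\sup_{v\in W}S_\sigma(v)\le\max_{v\in V}S_\sigma(v)+16B^2.\tag{6}$$

For $v\in V$ we have

$$|u_j|=|e_j|\cdot\big|\tfrac32v_j+\tfrac52m(X_j)-4Y_j\big|\le8B|e_j|.$$

Let $\lambda=1/(128B^2)$. From $\cosh(s-t)\le e^{(s-t)^2/2}\le e^{s^2+t^2}$ we obtain

$$\mathbf E_\sigma e^{\lambda S_\sigma(v)}\le\exp\Big(\lambda^2\sum_{j=1}^{2n}u_j^2-\frac\lambda2\sum_{j=1}^{2n}e_j^2\Big)\le1.$$

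By Jensen's inequality,

$$\mathbf E_\sigma\max_{v\in V}S_\sigma(v)\le\frac1\lambda\log\sum_{v\in V}\mathbf E_\sigma e^{\lambda S_\sigma(v)}\le128B^2\log|V|.\tag{7}$$

Together, (5), (6), (7) and Lemma 1 give

$$\mathbf E\sup_{v\in W}S(v)\le144\,(d+1)N\log(4n^2+1)\,\mathbf EB^2.\tag{8}$$

*Step 4: the tail of $Y$.* Clearly

$$B^2\le\beta^2+\sum_{j=1}^{2n}\Big((Y_j^2-\beta^2)_++(m(X_j)^2-\beta^2)_+\Big).$$

Since $y\mapsto(y^2-\beta^2)_+$ is convex, Jensen's inequality gives $\mathbf E(m(X)^2-\beta^2)_+\le\tau$. Hence $\mathbf EB^2\le\beta^2+4n\tau$, and (2) follows from (4) and (8).

Now let $\beta=c_1\log(n)$. The inequality $t_+\le e^{c_2t}/c_2$ shows that

$$n\tau\le\frac M{c_2}\exp\big(\log(n)-c_2c_1^2\log(n)^2\big)\le\frac M{c_2}\exp\Big(\frac1{4c_2c_1^2}\Big).$$

Since $\log(4n^2+1)\le5\log(n)$ for $n\ge2$, (2) implies (1).

Finally, for any fixed $f\in\mathcal F_n$ with $\int|f-m|^2d\mu<\infty$, the average in the definition of $\Delta_n$ has expectation $\int|f-m|^2d\mu$. Therefore $\Delta_n\le\inf_{f\in\mathcal F_n}\int|f-m|^2d\mu$. $\square$

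The corollaries require one approximation result.

**Lemma 2.** *Let $a<b$ and $K\in\mathbb N$, and let $g$ be $(p,C)$-smooth on $[a,b]^d$ with $0<p\le2$. There is a maximum $f$ of $K$ minima of $2d+1$ linear functions such that*

$$|f(x)-g(x)|\le c_4\,C\,K^{-p/d}\qquad(x\in[a,b]^d),$$

*where $c_4=d^2(4(b-a))^p$.*

**Proof.** Let $P_z$ be the Taylor polynomial of $g$ at $z$, of degree 0 if $p\le1$ and of degree 1 otherwise. Definition 1, together with the mean value theorem when $p>1$, gives

$$|P_z(x)-g(x)|\le d^2C\|x-z\|_\infty^p\qquad(x,z\in[a,b]^d).$$

Divide $[a,b]^d$ into $\lfloor K^{1/d}\rfloor^d\le K$ equal cubes. Their side length $h$ is at most $2(b-a)K^{-1/d}$. Put $A=d^2C(b-a)^p/h$, and for each centre $z$ of a cube let

$$f_z(x)=P_z(x)-A\,(\|x-z\|_\infty-h)_+.$$

This is the minimum of $P_z(x)$ and the $2d$ linear functions $P_z(x)+A\big(h\pm(x^{(j)}-z^{(j)})\big)$. Set $f=\max_zf_z$, repeating terms if necessary to have exactly $K$ of them.

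Let $x\in[a,b]^d$. The centre of a cube containing $x$ shows that $f(x)\ge g(x)-d^2Ch^p$. For the upper bound, take any centre $z$. If $\|x-z\|_\infty\le2h$, then $f_z(x)\le P_z(x)\le g(x)+d^2C(2h)^p$. Otherwise $f_z(x)\le P_z(x)-Ah\le g(x)$. Hence $|f(x)-g(x)|\le d^2C(2h)^p$. $\square$

**Proof of Corollary 1.** By Theorem 1 and Lemma 2,

$$\mathbf E\int|m_n-m|^2d\mu\le c_3(2d+1)K_n\frac{\log(n)^3}n+2c_4^2C^2K_n^{-2p/d}.$$

Let $t$ be the number that is rounded up in the definition of $K_n$. Since $C>1$ and $n/\log(n)^3\ge(e/3)^3>1/2$, we have $t>1/2$, and so $t\le K_n\le3t$. Both $t\log(n)^3/n$ and $C^2t^{-2p/d}$ equal $C^{2d/(2p+d)}(\log(n)^3/n)^{2p/(2p+d)}$. $\square$

**Proof of Corollary 2.** Apply Lemma 2 in dimension one to $\overline m$, on an interval containing $\{\alpha\cdot x:x\in[a,b]^d\}$. If $f$ is the resulting function, then $x\mapsto f(\alpha\cdot x)$ belongs to $\mathcal F_n$ and differs from $m$ by at most $const\cdot CK_n^{-p}$ on $[a,b]^d$. Theorem 1 gives

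$$\mathbf E\int|m_n-m|^2d\mu\le3c_3K_n\frac{\log(n)^3}n+const\cdot C^2K_n^{-2p},$$

and the preceding calculation applies with $d=1$. $\square$

## References

[1] Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

[2] Bagirov, A. M., Clausen, C. and Kohler, M. (2009). Estimation of a regression function by maxima of minima of linear functions. *IEEE Transactions on Information Theory* **55**, pp. 833–845.

[3] Balázs, G. (2026). Near-optimal delta-convex estimation of Lipschitz functions. *Journal of Machine Learning Research* **27**(134), pp. 1–41.

[4] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **14**, pp. 326–334.

[5] David, H. A. and Nagaraja, H. N. (2003). *Order Statistics*, 3rd ed. Wiley.

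[6] Duan, C., Jiao, Y., Kang, L., Lu, X. and Yang, J. Z. (2023). Fast excess risk rates via offset Rademacher complexity. *Proceedings of Machine Learning Research* **202**, pp. 8697–8716.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

[8] Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory* **42**, pp. 2118–2132.

[9] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory.* arXiv:1502.06134.

[10] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* **48**, pp. 1875–1897.

[11] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* **16**, pp. 264–280.
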